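# Minimax exponents for robust regression with unknown scale from ρ-mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scale equivariant robust regression function of Boente and Fraiman (1990) in a location-scale model with $p$ covariates. The location is Lipschitz, the scale is $\gamma$-Hölder, and the error law is unknown, smooth and possibly asymmetric. Suppose that the maximal correlations are $O(n^{-a})$, the design density is bounded below, and the joint design densities are bounded up to order four. We prove that the pointwise minimax rate is $T^{-r^*+o(1)}$, where

$$r^*=\min\Big\{\frac1{p+2},\ \frac{4\gamma}{p+4\gamma},\ \frac{2\gamma(1+a)}{p+2\gamma},\ \frac{2\gamma(1+a)}{p+(1+2a)\gamma}\Big\}.$$

The last two terms disappear under φ-mixing at any polynomial speed. The last three disappear when the errors are symmetric.

*Key words and phrases.* Robust nonparametric regression, unknown scale, asymmetric errors, maximal correlation, minimax lower bounds.

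## 1. Introduction

Suppose that we observe $Z_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $1\le t\le T$, from a strictly stationary sequence. We wish to estimate a robust center of the law of $Y_t$ given $X_t=x$. In autoregression, $X_t$ consists of lagged responses.

Write $\mathcal P=\sigma(Z_t:t\le0)$ and $\mathcal F_n=\sigma(Z_t:t\ge n)$. Our main measure of dependence is the maximal correlation

$$\rho(n)=\sup\{|\operatorname{Corr}(f,h)|:\ f\in L^2(\mathcal P),\ h\in L^2(\mathcal F_n)\}.$$

It is related to the coefficients of strong mixing, absolute regularity and uniform mixing by $4\alpha(n)\le\rho(n)\le2\varphi(n)^{1/2}$ and $\beta(n)\le\varphi(n)$; see Bradley (2005).

For a Lipschitz regression function the optimal rate is $T^{-1/(p+2)}$. Stone (1980) proved this for independent data, and Truong and Stone (1992) attained the rate for strongly mixing data. Long memory can slow estimation by inflating the variances of averages [Hall and Hart (1990)]. If $\rho(n)$ decays at any polynomial speed, however, these variances are at most a constant times their values under independence.

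Local M-estimators for time series were studied by Robinson (1984) with known scale. Boente and Fraiman (1990) treated unknown scale. They proved asymptotic normality at the rate $T^{-1/(p+2)}$, for kernel and nearest-neighbor weights. Their assumption H4 asks for $\alpha(n)=o(n^{-2})$. Their assumption H9 asks for symmetric errors and a scale function that is Hölder of order $1/2$.

For independent data, Härdle and Tsybakov (1988) and Welsh (1996) estimated smooth location and scale curves jointly. Carroll and Welsh (1988) discussed the effect of asymmetry on robust linear regression.

The closest minimax results concern the converse problem of estimating a variance when the mean is rough, again with independent data. Wang, Brown, Cai and Levine (2008) treated fixed designs. For random designs, Robins, Li, Tchetgen and van der Vaart (2008) used close pairs of design points to reach the exponent $4\gamma/(p+4\gamma)$. Lower bounds are due to Shen, Gao, Witten and Han (2020) and to Aronow and Lopatto (2026). We borrow the use of close pairs from this literature.

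Here we ask how far the rate of Boente and Fraiman survives, for any estimator, when symmetry, smoothness of the scale and speed of mixing are relaxed together. For a distribution function $G$, let $S(G)$ be the median absolute deviation about the median. Define $\mu(G)$ and $\tau(G)$ by

$$\int\psi\Big(\frac{y-\mu(G)}{S(G)}\Big)\,dG(y)=0,\qquad \tau(G)=G(\mu(G)).$$

The target $g(x)$ is the value of $\mu$ at the conditional law of $Y_t$ given $X_t=x$. The functional $\tau$ is invariant under increasing affine maps. In a location-scale model, therefore, $g$ is a conditional quantile whose level is an unknown constant.

To find that level one must distinguish the shape of the error law from fine oscillations of the scale. Close pairs carry this information. We show that a ρ-mixing process can falsify it in two ways, and that, as regards exponents, nothing worse can happen in the model of Section 2. We know of no earlier appearance of the two resulting exponents, even in variance estimation.

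Section 2 states the results and Section 3 contains the proofs.

## 2. Minimax exponents

Take $x=0$ and $D=[-1,1]^p$. Fix $a>0$, $0<\gamma\le1$ and constants $L,L_1,L_2,\dots$ We use the following assumptions.

**A1.** $\psi$ is odd, bounded, strictly increasing and twice continuously differentiable, and $\psi''(y)=O(|y|^{-2-c})$ at infinity for some $c>0$.

**A2.** The process is strictly stationary and $\rho(n)\le Ln^{-a}$ for $n\ge1$.

**A3.** The density of $X_t$ is at least $1/L$ on $D$. For $j\le4$ and times $t_1,\dots,t_j$ more than $p$ apart, $(X_{t_1},\dots,X_{t_j})$ has a density bounded by $L$.

**A4.** For $u\in D$, $P(Y_t\le y\mid X_t=u)=F((y-g(u))/s(u))$. On $D$ we have $|g|\le L$, $1/L\le s\le L$, and
$$|g(u)-g(u')|\le L|u-u'|,\qquad |s(u)-s(u')|\le L|u-u'|^\gamma .$$

**A5.** $\mu(F)=0$ and $S(F)=1$. Moreover $F$ is infinitely differentiable, with
$$F'(y)\ge L^{-1}e^{-Ly^2},\qquad |F^{(j)}(y)|\le L_j(1+|y|)^{-j-1}\quad(j\ge1).$$

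A1 is H1–H2 of Boente and Fraiman. A3 allows autoregression, and A5 allows Cauchy tails.

Fix $\psi$ satisfying A1, and let $\mathcal M$ be the class of processes satisfying A2–A5. Put

$$r_0=\frac1{p+2},\quad r_1=\frac{4\gamma}{p+4\gamma},\quad r_2=\frac{2\gamma(1+a)}{p+2\gamma},\quad r_3=\frac{2\gamma(1+a)}{p+(1+2a)\gamma},$$

and $r^*=\min(r_0,r_1,r_2,r_3)$.

**THEOREM 1.** *Suppose that $L,L_1,L_2,\dots$ exceed certain constants depending only on $\psi,p,\gamma,a$. Then, for every $r>r^*$,*

$$\liminf_{T\to\infty}\ \inf_{\hat g_T}\ \sup_{P\in\mathcal M}P\big(|\hat g_T-g(0)|>T^{-r}\big)\ge\tfrac12 ,$$

*where the infimum is over all estimators. This remains true if the $X_t$ are required to be independent and uniform on $D$.*

**THEOREM 2.** *For every $r<r^*$ there are estimators $\hat g_T$, depending on $r$ and on the constants of the class, such that*

$$\sup_{P\in\mathcal M}P\big(|\hat g_T-g(0)|>T^{-r}\big)\to0 .$$

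**THEOREM 3.** (i) *Replace the bound in A2 by $\varphi(n)\le Ln^{-a}$, or keep it and add $\beta(n)\le\beta_n$ for a fixed sequence $\beta_n\downarrow0$. Then Theorems 1 and 2 hold with $\min(r_0,r_1)$ in place of $r^*$.*

(ii) *If $\mathcal M$ is restricted to symmetric $F$, they hold with $r_0$ in place of $r^*$.*

**REMARK 2.1.** Without symmetry, the exponent $1/(p+2)$ is attainable for every $a>0$ if and only if $\gamma\ge p/(2p+2)$. Thus the order $1/2$ in H9 is the smallest that works in all dimensions and at all polynomial speeds of ρ-mixing. Under polynomial φ-mixing the threshold is $p/(4p+4)$, exactly half as large.

**REMARK 2.2.** If $\gamma\le p/(4p+4)$, the exponent for independent data is retained if and only if $a\ge1-2\gamma/p$. A second change of regime occurs at $a=1/2$. For example, if $p=1$ and $\gamma=1/8$, the exponents are as follows.

| | $a\le1/2$ | $1/2\le a\le3/4$ | $a\ge3/4$ |
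|---|---|---|---|
| $\rho(n)\le Ln^{-a}$ | $(1+a)/5$ | $(2+2a)/(9+2a)$ | $1/3$ |
| $\varphi(n)\le Ln^{-a}$ | $1/3$ | $1/3$ | $1/3$ |

**REMARK 2.3.** Theorem 1 applies a fortiori under $\alpha(n)\le Ln^{-a}$. We do not prove Theorem 2 for that larger class. The loss due to dependence occurs only for $a<1$, so it limits extensions beyond H4. We determine exponents only, and make no claim about factors $T^{o(1)}$ or limit laws.

## 3. Proofs

Throughout, $T$ is large. The constants $c,C>0$ depend neither on $T$ nor on the process. We write $z=(u,y)$, and $G_\eta(y)=EG(e^{-\eta}y)$ for a bounded random variable $\eta$. By A1, the functions $\psi'(y)$, $y\psi'(y)$ and $\psi_2(y)=y\psi'(y)+y^2\psi''(y)$ are bounded.

We first show that mixing over scales moves $\mu$.

**LEMMA 1.** *There is an $F$ satisfying A5 for suitable constants, with $(1+|y|)F''(y)/F'(y)$ bounded, that has the following property. If $\eta=\varepsilon^{1/2}\cos\omega_0$, with $\omega_0$ uniform on $[0,2\pi]$ and $\varepsilon$ small, then $S(F_\eta)=1$ and $c\varepsilon\le|\mu(F_\eta)|\le1$.*

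**PROOF.** Let $f_0$ be a smooth, positive, even density with quartiles $\pm1$. Take it proportional to $1/|y|$ near $\pm1$ and to $y^{-2}$ near infinity. There is a smooth $f_1$, compactly supported in $(0,1)\cup(1,\infty)$, such that

$$\int_0^1f_1=\int_1^\infty f_1=\int\psi f_1=0,\qquad \int\psi_2f_1\ne0 .$$

Indeed, otherwise the fourth functional would be a linear combination of the other three. By continuity at $1$, this would give $\psi_2=b\psi+b'$ on $(0,\infty)$. Then $\Psi(v)=\psi(e^v)$ would be a bounded, strictly increasing solution of $\Psi''=b\Psi+b'$ on $\mathbb R$. No such solution exists.

Take $F'=f_0+f_1$, after multiplying $f_1$ by a small constant. The functions $F(\pm e^{-v})$ are affine near $v=0$, and $E\eta=0$. So both $F$ and $F_\eta$ have median $0$ and quartiles $\pm1$. Also $\int\psi\,dF=0$, and Taylor's formula gives

$$\int\psi\,dF_\eta=\frac\varepsilon4\int\psi_2f_1+o(\varepsilon).$$

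Since $\psi$ is Lipschitz, $|\mu(F_\eta)|\ge c\varepsilon$. Since $\psi$ is strictly increasing, $\mu(F_\eta)\to0$. □

We now define the competing marginal laws. Let $\varepsilon=T^{-r}$ and $1/\delta=\lceil\varepsilon^{-1/(2\gamma)}\rceil$. Regard $D$ as a torus with the maximum distance. Let $\Lambda$ be its grid of mesh $\delta$, which has $M\asymp\varepsilon^{-p/(2\gamma)}$ points.

Let $\chi:\mathbb R^p\to[0,1]$ be Lipschitz, equal to $1$ on $[-\frac12,\frac12]^p$ and zero outside $(-1,1)^p$. For independent $\omega_j$, $j\in\Lambda$, uniform on $[0,2\pi]$, put

$$s_\omega(u)=\exp\Big\{\varepsilon^{1/2}\cos\Big(\sum_{j\in\Lambda}\omega_j\chi((u-j)/\delta)\Big)\Big\}.$$

Then $|s_\omega(u)-s_\omega(u')|\le C\varepsilon^{1/2}\min(1,|u-u'|/\delta)\le C|u-u'|^\gamma$. At each $u$, one of the coefficients $\chi((u-j)/\delta)$ equals $1$. Hence $\log s_\omega(u)$ has exactly the law of $\eta$ in Lemma 1.

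Let $X$ be uniform on $D$. Under $Q_0$, let $Y$ have law $F_\eta$ and be independent of $X$. Under $Q_\omega$, let it have conditional distribution function $F(y/s_\omega(X))$. Both laws satisfy A4 and A5, with

$$|g(0)|\ge c\varepsilon\ \text{ under }Q_0,\qquad g(0)=0\ \text{ under }Q_\omega. \tag{3.1}$$

Write $dQ_\omega/dQ_0=1+R_\omega$, and let $E_\omega$ denote the average over $\omega$. Then

$$|R_\omega|\le C\varepsilon^{1/2},\qquad E_\omega R_\omega(z)=0,\qquad \int R_\omega(u,y)\,dF_\eta(y)=0. \tag{3.2}$$

We shall construct processes $P_0,P_\omega\in\mathcal M$ with marginals $Q_0,Q_\omega$ and independent uniform design. The laws of their first $T$ observations will satisfy

$$\|P_0^T-E_\omega P_\omega^T\|_{TV}\to0. \tag{3.3}$$

In the first construction, a slowly renewed random scale imitates a fixed one.

**LEMMA 2.** *If $r>r_2$, then (3.3) can be achieved.*

**PROOF.** Let $P_\omega$ be i.i.d. To define $P_0$, put $T'=T\log T$. Cut the time axis between each two consecutive integers independently with probability $1/T'$. In each resulting block, draw a fresh $\omega$ and then independent observations from $Q_\omega$. The marginal is $Q_0$. The distance in (3.3) is at most the probability of a cut inside the sample, which is at most $1/\log T$.

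To check A2, take centered $f\in L^2(\mathcal P)$ and $h\in L^2(\mathcal F_n)$ of unit variance, and condition on the cuts. The two conditional means are independent. The conditional covariance vanishes if there is a cut between $0$ and $n$.

Otherwise, let $\omega$ be the parameter of the common block. Let $N_-$ and $N_+$ count the times of this block that are $\le0$ and $\ge n$. The conditional covariance is that of $\bar f(\omega)=E(f\mid\omega,\text{cuts})$ and the analogous $\bar h(\omega)$.

The score of $Q_\omega$ in a unit direction $v\in\mathbb R^\Lambda$ is bounded by $C\varepsilon^{1/2}\sum_j|v_j|\chi((X-j)/\delta)$. Its variance is therefore at most $C\varepsilon/M$. The Poincaré inequality on $[0,2\pi]^\Lambda$ and the Cramér–Rao inequality give

$$\operatorname{Var}_\omega\bar f\le4E_\omega|\nabla\bar f|^2\le C\varepsilon N_-M^{-1}\operatorname{Var}(f\mid\text{cuts}),$$

and likewise for $\bar h$.

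The cuts before $0$, between $0$ and $n$, and after $n$ are independent, and $EN_\pm=T'$. By the Cauchy–Schwarz inequality,

$$\rho(n)\le C\varepsilon T'M^{-1}e^{-n/T'}.$$

Since $r>r_2$, we have $\varepsilon T'/M=o(T'^{-a})$, and A2 follows. □

The second construction gives close pairs correlations of random sign, which hide the correlation produced by $s_\omega$. Put

$$k(z,z')=E_\omega R_\omega(z)R_\omega(z').$$

Then $|k|\le C\varepsilon$, and $k=0$ if $u$ and $u'$ are at distance at least $2\delta$. Also $k$ integrates to zero against $F_\eta$ in either response.

Call each $j\in\Lambda$ a *site*, and let $D_j$ be the cube of side $4\delta$ centered at $j$. Almost every point lies in $N_0=4^p$ of these cubes. The number $N(u,u')$ of cubes containing both $u$ and $u'$ is positive whenever $k\ne0$.

Let $R=0$ for $P_0$ and $R=R_\omega$ for $P_\omega$. Put $Q=(1+R)Q_0$ and

$$\kappa(z,z')=\frac{N_0^2\,k(z,z')}{\varepsilon_1N(u,u')(1+R(z))(1+R(z'))},$$

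with $\kappa=0$ where $k=0$. Here $\varepsilon_1=C\varepsilon$ is chosen so that $|\kappa|\le1/2$. The process is built in three steps.

1. *Environment.* Cut $\mathbb R$ into blocks by a Poisson process with mean spacing $\ell=T\varepsilon\log T$. Give each unordered pair of distinct blocks an independent variable $\zeta$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. If $|t-t'|>T$, set $w(t,t')=0$. Otherwise let $w(t,t')$ be the $\zeta$ of the blocks containing $t$ and $t'$. When these blocks coincide, use instead $\varepsilon_1$ for $P_0$ and $0$ for $P_\omega$.

2. *Sites.* Given the environment, the sites are independent. Site $j$ has Poisson arrivals of rate $\nu=2M^{-1}\log T$. They carry values $z$ forming a Markov chain with marginal $Q^j=Q(\cdot\mid X\in D_j)$. Between consecutive arrival times $t,t'$, the transition density with respect to $Q^j$ is $1+w(t,t')\kappa(z,z')$.

3. *Observations.* $Z_t$ is the value of the first arrival in $(t-1,t]$, among all sites. If there is none, $Z_t$ is an independent draw from $Q$.

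The kernel $\kappa$ has conditional mean zero under $Q$ in either response. So the chains are well defined, $(Z_t)$ is stationary with marginal $Q$, and the $X_t$ are independent and uniform.

If $r>r_3$, substitution of $M$, $\nu$ and $\ell$ shows that, for some $c_0>0$,

$$\nu(T\ell)^{1/2}\le T^{-c_0}\ell^{-a}. \tag{3.4}$$

**LEMMA 3.** *If $a\ge1/2$ and $r_3<r<1/3$, these processes satisfy A2.*

**PROOF.** Put $x=n-1$. Let $f$ and $h$ be centered functions, of unit variance, of the site histories on $(-\infty,0]$ and $(x,\infty)$. We call these intervals the past and the future. The spare draws of step 3 can be integrated out.

Let $\mathcal G$ be generated by the cuts and by those $\zeta$ whose two blocks both meet the past or both meet the future. Given the environment, the law of the past histories depends only on the restriction of $w$ to pairs of past times. The same holds for the future. These two restrictions are $\mathcal G$-measurable. They are independent, because they use independent cuts and disjoint sets of $\zeta$'s.

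Thus the conditional mean and variance of $f$ given $\mathcal G$ are independent of those of $h$. If $\rho_{\mathcal G}$ bounds the conditional correlation, the Cauchy–Schwarz inequality gives

$$|Efh|\le(E\rho_{\mathcal G}^2)^{1/2}.$$

Given the environment, let $\Sigma_j$ be the covariance operator between centered functions of the past and of the future of site $j$. We have $\|\Sigma_j\|\le1$. As in the tensorization of maximal correlation [Witsenhausen (1975)], take the Hoeffding decompositions of $f$ and $h$ over the sites. The conditional covariance is

$$\sum_{\emptyset\ne V\subset\Lambda}\Big\langle f_V,\Big(\bigotimes_{j\in V}\Sigma_j\Big)h_V\Big\rangle .$$

The components and their Hilbert spaces depend on the environment only through $\mathcal G$. Averaging over the remaining $\zeta$'s, we may therefore take

$$\rho_{\mathcal G}=\max_j\|E(\Sigma_j\mid\mathcal G)\|+E\big(\max_j\|\Sigma_j\|^2\mid\mathcal G\big). \tag{3.5}$$

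Let $W$ be the integral operator with kernel $w$ on $[-T,0]\times[0,T]$. When $x=0$, a site's past and future interact only through the last arrival $(t,z)$ before $0$ and the first arrival $(t',z')$ after $0$. Their joint density, relative to the product of their laws, is $1+w(t,t')\kappa(z,z')$. The two arrival times have densities at most $\nu$. Hence $\Sigma_j$ is linear in $W$, and $\|\Sigma_j\|\le\nu\|W\|$. For $x>0$ the operator is a restriction of this one, so the bound persists.

For the second term of (3.5), use

$$E\|W\|^4\le E\operatorname{tr}(WW^*)^2=\int E\big[w(t_1,t_1')w(t_2,t_1')w(t_2,t_2')w(t_1,t_2')\big]\le CT^3\ell .$$

Indeed, given the cuts, the integrand has mean zero unless two of the four times share a block. Two times at distance $d$ do so with probability $e^{-d/\ell}$.

For the first term, suppose there is a cut in $(0,x]$. The $\zeta$'s joining blocks on opposite sides of that cut are not among the generators of $\mathcal G$. At each site they enter only the one transition that crosses the cut. Averaging them replaces its density by $1$, so $E(\Sigma_j\mid\mathcal G)=0$.

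If there is no such cut, $\mathcal G$ is the same as for $x=0$. The kernel of $E(W\mid\mathcal G)$ vanishes unless $t$ or $t'$ lies in the block of $0$. Its squared Hilbert–Schmidt norm is thus at most $T$ times the length of that block. The expectation of this length on the event of no cut is $(x+2\ell)e^{-x/\ell}$. Altogether,

$$\rho(n)\le C\nu(T\ell)^{1/2}e^{-n/(4\ell)}+C\nu^2(T^3\ell)^{1/2}.$$

By (3.4), the first term is at most $CT^{-c_0}n^{-a}$. Since $\ell\ge T^{2/3}$ and $a\ge1/2$, the second is at most

$$CT^{-2c_0}\ell^{-2a}(T/\ell)^{1/2}\le CT^{-2c_0-a}.$$

This proves A2 for $n\le T\log^2T$.

For larger $n$, condition on the environment and on the arrival times of all sites. The conditional means of $f$ and $h$ are again independent. At each site, the gap is crossed either by at least $x/T$ transitions, or by a sequence of transitions one of which has $w=0$. Every transition contracts centered functions by a factor $1/2$. Tensorization gives $\rho(n)\le2^{-x/T}$, which completes the proof. □

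**LEMMA 4.** *Under the conditions of Lemma 3, these processes satisfy (3.3). If instead $r_1<r<1/3$, then (3.3) holds for the i.i.d. processes, which correspond to $w\equiv0$.*

**PROOF.** Put $\lambda=\nu T$. In the first case (3.4) gives $T\lambda^2\varepsilon^2\le T^{-c}$. In the second, $r>r_1$ gives $T\lambda\varepsilon^2\le T^{-c}$. In both cases $\lambda\le T^{-1/6}$.

Outside an event of probability at most $1/T$, the sample is a function of the times and values of the arrivals in $(0,T]$, without their site labels. We compare the laws of these larger data sets. The arrival times and design points have the same law under all the processes, independently of the environment. Condition on them. The labels are then independent, each uniform on $N_0$ sites.

Join two design points if their distance is at most $4\delta$, and call the connected components clusters. The expected number of clusters with at least $m$ points is at most $C_mT\lambda^{m-1}\log T$. So with probability tending to one, no cluster has more than seven points.

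Distinct clusters involve disjoint sets of sites and of coordinates $\omega_j$. Given the environment, their responses are therefore independent, both under $P_0$ and after averaging $P_\omega$ over $\omega$.

In the first case, couple the environments so that the cuts agree and $w$ under $P_0$ exceeds $w$ under $P_\omega$ by $\varepsilon_1$ throughout $(0,T]^2$. Shifting one $\zeta$ costs $O(\varepsilon^2)$ in squared Hellinger distance. With $K$ blocks, the coupling thus fails with probability $O(K\varepsilon)$. Since $EK=1+T/\ell$, the total failure probability is $O(1/\log T)$.

We now compare response densities with respect to products of $F_\eta$. A singleton has density $1$ under both hypotheses. A cluster of two points has a common site with probability $N(u,u')/N_0^2$, so its density is

$$(1+R(z))(1+R(z'))+wk(z,z')/\varepsilon_1 .$$

This equals $1+wk/\varepsilon_1$ under $P_0$ and averages to $1+(w+\varepsilon_1)k/\varepsilon_1$ under $P_\omega$. Under the coupling the two are identical.

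For a cluster of at most seven points, given the labels, the density is a product of factors $1+R(z_i)$ and $1+w\kappa$. It is bounded below. As a function of the numbers $R(z_i)$ and $w$, it has bounded first and second derivatives. The terms linear in $R$ average to zero by (3.2). Hence the two densities differ by $O(\varepsilon)$, and their squared Hellinger distance is $O(\varepsilon^2)$.

The sum over clusters of at least three points has expectation $O(T\lambda^2\varepsilon^2\log T)=o(1)$. In the second case no coupling is needed. We sum over clusters of at least two points and obtain $O(T\lambda\varepsilon^2\log T)=o(1)$. □

**PROOF OF THEOREM 1.** By (3.1) and (3.3), every estimator errs by at least $c\varepsilon/2$ with probability at least $1/2-o(1)$ under one of the processes. It suffices to obtain this for exponents $r$ arbitrarily close to $r^*$ from above.

Suppose $r^*<r_0$, so that $r^*<1/3$. If $r^*=r_1$, use Lemma 4. If $r^*=r_2$, use Lemma 2. If $r^*=r_3<r_2$, then $a>1/2$, and we use Lemmas 3 and 4.

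If $r^*=r_0$, use the classical two-point argument. Take i.i.d. data with uniform design, $s=1$ and error density $f_0$. Compare $g=0$ with $g(u)=(\varepsilon-|u|)_+$. The Kullback–Leibler divergence is $O(T\varepsilon^{p+2})=o(1)$. □

We turn to the upper bound, beginning with two reductions.

- Keeping every $(p+1)$th observation, we may assume that A3 holds for all distinct times.
- We may assume $\gamma\le p/4$. Lowering $\gamma$ enlarges the class, up to a change of $L$, and at $\gamma=p/4$ we already have $r^*=r_0$.

From now on $\varepsilon=T^{-r^*}$. Fix a small $\xi>0$. We write $x\lesssim y$ if $x\le CT^{C'\xi}y$, where $C'$ depends only on $p,\gamma,a$, while $C$ may also depend on $\xi$.

We use two published inequalities. The first is the Rosenthal inequality of Shao (1995). Under A2, if $|\phi|\le1$, $E\phi(Z_t)^2\le v$ and $q\ge2$, it gives

$$E\Big|\sum_{t=1}^b\big(\phi(Z_t)-E\phi(Z_t)\big)\Big|^q\le C_q\{(bv)^{q/2}+bv\}, \tag{3.6}$$

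with $C_q$ depending only on $q,L,a$. The second is the inequality of Davis (1970),

$$E\Big\|\sum_l d_l\Big\|\le CE\Big(\sum_l\|d_l\|^2\Big)^{1/2},$$

for martingale differences in a Euclidean space. Its constant does not depend on the dimension [Kallenberg and Sztencel (1991)].

Divide $[-T^{-\xi},T^{-\xi}]^p$ into $M\asymp\varepsilon^{-p/(2\gamma)}$ equal cubes, called cells. Their probabilities $p_i$ satisfy $p_i\le C/M$ and $1/M\lesssim\sum p_i^2$.

Let $n$ be a power of two with $T/6<n\le T/3$, and put $I=\{1,\dots,n\}$ and $J=\{2n+1,\dots,3n\}$. A pair $(t,t')\in I\times J$ is *matched* if $X_t$ and $X_{t'}$ lie in the same cell.

For functions $\phi,\phi'$ bounded by $1$, define $U=n^{-2}\sum_{\rm matched}\phi(Z_t)\phi'(Z_{t'})$. Let $\bar U$ be the mean it would have if the two segments were independent.

**LEMMA 5.** *Uniformly in $\phi,\phi'$, we have $E|U-\bar U|\lesssim\varepsilon/M$.*

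**PROOF.** For $t\in I$, form the vector in $\mathbb R^M$ whose $i$th coordinate is $\phi(Z_t)1\{X_t\in\text{cell }i\}$, and center it. Let $A$ be the sum of these vectors. Define $B$ likewise from $J$ and $\phi'$.

Then $U-\bar U$ is $n^{-2}\langle A,B\rangle$ plus two linear terms. By (3.6), the linear terms have $L^2$ norm at most $Cn^{-1/2}/M$. It remains to prove

$$E|\langle A,B\rangle|\lesssim T\varrho,\qquad\text{where }\varrho=T\varepsilon/M. \tag{3.7}$$

Let $\ell\asymp T\varepsilon$ be a power of two. The inequalities $r^*\le r_1$, $r^*\le r_2$ and $r^*\le r_3$ give, respectively,

$$M\le C\ell^2,\qquad n^{-a}\le C\varrho,\qquad \ell^{-a}(\ell/n)^{1/2}\le C\varrho. \tag{3.8}$$

Also $(n/\ell)^2\le C\min(\ell,M)$, since $r^*\le1/3$ and $\gamma\le p/4$.

For a power of two $b\in[\ell,n]$, divide $I$ into $K=n/b$ consecutive blocks. Let $\mathbf A_b$ be the $K\times M$ matrix whose rows $A_l$ are the block sums of the centered vectors. Define $\mathbf B_b$ likewise. With $\|\cdot\|_F$ the Frobenius norm, put

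$$v(b,b')=E\|\mathbf A_b\mathbf B_{b'}^\top\|_F .$$

The left side of (3.7) is $v(n,n)$.

*Short blocks.* An entry of $\mathbf A_\ell\mathbf B_\ell^\top$ is at most $N+C\ell^2/M$ in modulus, where $N$ counts the matched pairs between the two blocks. By A3 and (3.8), $EN^2\le C(\ell^2/M+\ell^4/M^2)\le C\ell^4/M^2$. Thus

$$v(\ell,\ell)\le Cn\ell/M\le CT\varrho. \tag{3.9}$$

*Operator norms.* Let $\Gamma(b)^2$ be the larger of $E\|\mathbf A_b\|^2$ and $E\|\mathbf B_b\|^2$. We claim that

$$\Gamma(b)^2\lesssim b\{1+(Kb^{-a})^{1/2}\}. \tag{3.10}$$

By (3.6), all entries of $\mathbf A_b$ are at most $T^\xi(1+(b/M)^{1/2})$ in modulus, outside an event of probability $O(T^{-4})$. Every row has $\ell^1$ norm at most $2b$. Considering $b\le M$ and $b>M$ separately, we get $E\max_l|A_l|^4\lesssim b^2$. This settles the case $K=1$.

For $K>1$ it is enough to treat the $j=K/2$ rows of one parity. Their matrix has squared norm at most

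$$\max_l|A_l|^2+\Big(\sum_{l\ne l'}\langle A_l,A_{l'}\rangle^2\Big)^{1/2}.$$

Put $\Pi_l=A_lA_l^\top$. Let $\sigma_i^2$ be the expected squared Frobenius norm of the centered sum of $i$ successive $\Pi_l$ of this parity. As in the doubling argument of Ibragimov (1975), $\sigma_{2i}^2\le2(1+\rho(b))\sigma_i^2$. Since $\rho(b)\log K\to0$, this gives $\sigma_j^2-j\sigma_1^2\lesssim Kb^{2-a}$.

By (3.6), $\|E\Pi_l\|\le Cb/M$, so $\|E\Pi_l\|_F^2\le Cb^2/M$. Therefore

$$E\sum_{l\ne l'}\langle A_l,A_{l'}\rangle^2=\sigma_j^2-j\sigma_1^2+j(j-1)\|E\Pi_l\|_F^2\lesssim b^2(Kb^{-a}+1).$$

The same argument applies to $\mathbf B_b$, and (3.10) follows.

*Merging blocks.* For a power of two $m$ with $mb'\le n$, we claim that

$$v(b,mb')\le Cv(b,b')+C(mn)^{1/2}\,\Gamma(b)\,b'^{-a}. \tag{3.11}$$

Let $B_l$ be the rows of $\mathbf B_{b'}$, and let $e_i$ be coordinate vectors. Then

$$\mathbf A_b\mathbf B_{mb'}^\top=\sum_l(\mathbf A_bB_l)e_{\lceil l/m\rceil}^\top .$$

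Treat each parity of $l$ separately. Let $\bar B_l$ be the conditional mean of $B_l$ given the observations more than $b'$ time units before its block. These observations include all of $I$. Applying A2 to each coordinate and using (3.6), we get $E|\bar B_l|^2\le Cb'^{1-2a}$.

The matrices $\mathbf A_b(B_l-\bar B_l)e_{\lceil l/m\rceil}^\top$ are martingale differences. Put $V=\|\mathbf A_b\|(\sum_l|\bar B_l|^2)^{1/2}$. By Davis's inequality, their sum has expected Frobenius norm at most $Cv(b,b')+CEV$. The sum of the remaining terms has norm at most $m^{1/2}V$. Finally, $EV\le C\Gamma(b)n^{1/2}b'^{-a}$. This proves (3.11). Reversing time gives the same inequality with the two arguments exchanged.

*Conclusion.* Merge alternately in the two arguments, with $m\le T^\xi$. We pass from $(\ell,\ell)$ to $(n,n)$ in $O(1/\xi)$ steps, so the accumulated constant does not depend on $T$. By (3.9)–(3.11),

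$$v(n,n)\lesssim T\varrho+T\max_{\ell\le b\le n}\big\{b^{-a}K^{-1/2}+b^{-5a/4}K^{-1/4}\big\}.$$

Both terms in braces are monotone in $b$, so only the endpoints matter. By (3.8), the first term is $O(\varrho)$ at both endpoints, and the second is $O(\varrho)$ at $b=n$.

At $b=\ell$ we have $K^2\le C\ell$. If $a\ge1/2$, the second term is then at most a constant times the first. If $a\le1/2$, it is at most $C\ell^{-a}K^{-a/2-1/4}\le Cn^{-a}$. This proves (3.7). □

The next lemma is a quantitative version of identification from repeated measurements, an idea that goes back to Kotlarski (1967). Let $\mathcal H$ be the set of functions

$$H_{G,\eta}(y,y')=E\,G(e^{-\eta}y)G(e^{-\eta}y').$$

Here $G$ is a distribution function satisfying the inequalities of A5 with suitably enlarged constants, $E\eta=0$, and $|\eta|\le\sigma:=CT^{-\gamma\xi}$. Define

$$\|H\|_*=\iint_{[-\log T,\log T]^2}|H(\sinh v,\sinh v')|\,dv\,dv'.$$

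**LEMMA 6.** *If two members of $\mathcal H$ satisfy $\|H_{G,\eta}-H_{\tilde G,\tilde\eta}\|_*\le d$, with $d\ge1/T$, then $|\tau(G)-\tau(\tilde G)|\lesssim d$.*

**PROOF.** We may assume $d\le1$. In the variables $v,v'$, the derivatives of every order are uniformly bounded. Interpolation on unit squares bounds the difference by $Cd^{1-\xi}$ on the domain of integration. The mass outside that domain is $O(1/T)$. Hence

$$\|H_{G,\eta}-H_{\tilde G,\tilde\eta}\|_\infty\lesssim d. \tag{3.12}$$

Under $H_{G,\eta}$, the logarithms of the absolute values of the two coordinates have the form $(\eta+V,\eta+V')$, with $\eta,V,V'$ independent. Their tails are uniformly exponential.

Put $m=\lceil1/(\gamma\xi)\rceil$. Truncating at $2\log T$ and integrating by parts, we see from (3.12) that the mixed moments of order at most $m$ differ by $\lesssim d$ between the two models. For $j\ge2$, the joint cumulant of $\eta+V$, taken $j-1$ times, and $\eta+V'$ is the $j$th cumulant of $\eta$. So the first $m$ moments of $\eta$ and $\tilde\eta$ differ by $\lesssim d$.

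Since $\sigma^m=O(1/T)$, Taylor's formula gives $\|\tilde G_\eta-\tilde G_{\tilde\eta}\|_\infty\lesssim d$. Put $\Delta=G-\tilde G$. Taking marginals in (3.12), we conclude that $\|\Delta_\eta\|_\infty\lesssim d$. The Landau–Kolmogorov inequality, applied to $v\mapsto\Delta(\pm e^v)$, gives

$$\|\Delta\|_\infty\le\|\Delta_\eta\|_\infty+\sigma\sup_y|y\Delta'(y)|\le\|\Delta_\eta\|_\infty+C\sigma\|\Delta\|_\infty^{1-1/m}.$$

Therefore $\|\Delta\|_\infty\le2\|\Delta_\eta\|_\infty+(2C\sigma)^m\lesssim d$.

It remains to note that $\tau$ is Lipschitz for the supremum norm on this class. The median, $\log S$ and $\mu$ stay in compact sets, and the densities are bounded above and locally bounded below. The equation for $\mu$ can be written as $\int G(\mu+Sy)\psi'(y)\,dy=\psi(\infty)$. Thus the median, $S$ and $\mu$ successively solve monotone equations with slopes bounded below, and these equations are Lipschitz in $G$ and in the preceding quantities. The claim for $\tau=G(\mu)$ follows. □

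**PROOF OF THEOREM 2.** Let $\tau=F(0)$. By A5 it lies in a fixed compact interval $\Theta\subset(0,1)$. For $\theta\in\Theta$, put $q=F^{-1}(\theta)$ and $g_\theta=g+qs$. This is the conditional $\theta$-quantile, and $|q|\le C|\theta-\tau|$. We construct a test of whether $\theta$ is above or below $\tau$.

Divide $D$ into cubes of side comparable to $\varepsilon$. On each cube, let $\tilde g_\theta$ be the sample $\theta$-quantile of the corresponding responses. With probability $1-O(1/T)$,

$$\sup_D|\tilde g_\theta-g_\theta|\le d_\theta:=T^\xi\varepsilon+C|\theta-\tau|\varepsilon^\gamma. \tag{3.13}$$

To see this, note that $g_\theta$ oscillates by $O(\varepsilon+|q|\varepsilon^\gamma)$ on a cube. Let $y$ exceed its maximum there by $T^\xi\varepsilon/2$. The sum of $1\{Y_t\le y\}-\theta$ over the visits to the cube has mean at least

$$cT^{1+\xi}\varepsilon^{p+1}\ge cT^\xi(T\varepsilon^p)^{1/2}.$$

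Now apply (3.6) with a high moment and take a union bound over the cubes. The lower deviation is treated in the same way.

Let $\hat H_\theta$ be the empirical distribution function of

$$\big(Y_t-\tilde g_\theta(X_t),\ Y_{t'}-\tilde g_\theta(X_{t'})\big)$$

over the matched pairs, or zero if there are none. Define $H^\circ_\theta$ in the same way with $g_\theta$ in place of $\tilde g_\theta$.

Choose a cell with probability proportional to $p_i^2$. Draw $X^*,X^{**}$ independently from the design law conditioned on that cell. Write $b_y(u)=F(q+y/s(u))$. Lemma 5, applied to the numerator and denominator of $H_\theta^\circ$, gives

$$\sup_{y,y'}E\big|H_\theta^\circ(y,y')-Eb_y(X^*)b_{y'}(X^{**})\big|\lesssim\varepsilon .$$

Put $H_\theta(y,y')=Eb_y(X^*)b_{y'}(X^*)$. By exchangeability and A4,

$$H_\theta(y,y')-Eb_y(X^*)b_{y'}(X^{**})=\tfrac12E\big[(b_y(X^*)-b_y(X^{**}))(b_{y'}(X^*)-b_{y'}(X^{**}))\big]=O(\varepsilon).$$

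Moreover $H_\theta=H_{G,\eta}\in\mathcal H$, where $\eta=\log s(X^*)-E\log s(X^*)$ and $G$ is an affine image of $F$. In particular, $\tau(G)=\tau$.

On the event (3.13), $\hat H_\theta(y,y')$ lies between $H_\theta^\circ(y-d_\theta,y'-d_\theta)$ and $H_\theta^\circ(y+d_\theta,y'+d_\theta)$. The function $H_\theta$ is Lipschitz. By Markov's inequality, $\|\hat H_\theta-H_\theta\|_*\lesssim d_\theta$ with probability $1-O(T^{-\xi})$.

From a countable dense subset of $\mathcal H$, choose $H_{\hat G,\hat\eta}$ whose distance to $\hat H_\theta$ is within $1/T$ of the infimum. Put $\hat\tau(\theta)=\tau(\hat G)$. By Lemma 6,

$$|\hat\tau(\theta)-\tau|\lesssim\varepsilon+|\theta-\tau|\varepsilon^\gamma .$$

Fix $r'\in(r,r^*)$ with $r'>0$, and take $\xi$ small enough. Then, for each fixed $\theta$, with probability $1-O(T^{-\xi})$ we have both (3.13) and

$$|\hat\tau(\theta)-\tau|\le\tfrac13\big(T^{-r'}+|\theta-\tau|\big). \tag{3.14}$$

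On this event, $\hat\tau(\theta)-\theta$ has the sign of $\tau-\theta$ whenever $|\theta-\tau|\ge T^{-r'}$.

Bisect $\Theta$ according to this sign until the length is at most $T^{-r'}$. Only $O(\log T)$ of the possible intervals lie within distance $T^{-r'}$ of $\tau$, and they are nonrandom. With probability tending to one, (3.13) and (3.14) hold at all their midpoints. By induction, every retained interval is then one of them.

Let $\hat\theta$ be the midpoint of the last interval, and set $\hat g_T=\tilde g_{\hat\theta}(0)$. We have $|\hat\theta-\tau|\le2T^{-r'}$, and (3.13) gives $|\hat g_T-g(0)|\le CT^{-r'}$. All the bounds are uniform over $\mathcal M$. □

**PROOF OF THEOREM 3.** The lower bounds $r_0$ and $r_1$ were proved with independent data, and the first with symmetric errors. Only the upper bounds remain.

(i) Polynomial φ-mixing implies A2 with exponent $a/2$, and a uniform bound $\beta(n)\to0$. So it suffices to treat the second alternative. Take $\varepsilon=T^{-\min(r_0,r_1)}$.

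The statistics $H_\theta^\circ$ depend only on the segments $I$ and $J$. At a total variation cost of at most $\beta(n)$, we may treat these segments as independent. Then (3.6) gives

$$E\langle A,B\rangle^2=\operatorname{tr}(EAA^\top\,EBB^\top)\le Cn^2/M .$$

This yields (3.7) from the first inequality of (3.8) alone. The exponents $r_2$ and $r_3$ were used nowhere else in the proof of Theorem 2.

(ii) Here $\tau=1/2$. Apply (3.13) with $\theta=1/2$ and $\varepsilon=T^{-r_0}$. □
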